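\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Null}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\hat\mu}
\DeclareMathOperator{\Wealth}{Wealth}
\DeclareMathOperator{\Up}{Up}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sample-by-Sample Optimality of\\ Portfolio Concentrations and Confidence Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portfolio algorithms yield some of the tightest known confidence sequences for the mean of bounded random variables. We prove converses that hold on each individual sample, against any procedure that is valid under martingale dependence, even one designed for that sample.
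Averaged over the orderings of $n$ observations, no e-value exceeds $n+1$ times the wealth of Cover's universal portfolio. This constant is optimal, and so is its analogue for any number of stocks.
Against procedures that are monotone in the data, the best constant bet loses only a polylogarithmic factor. Hence, a single portfolio confidence sequence has the optimal width, up to a factor $1+o(1)$, on every sample and for most of its orderings, whenever $\ln(1/\delta)\gg\ln\ln n$.
For monotone procedures that ignore the order of the data, we find the exact limit: it is Gaffke's bound.
Finally, we give an asymptotic extension to e-processes of Ville's characterization of order-invariant strategies, and we show that the variance-dependent widths attainable by order-invariant fixed-sample bounds are exactly the Brownian boundaries. In particular, no such bound is Gaussian-efficient.
\end{abstract}

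\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\dots$ be random variables in $[0,1]$ with an unknown common conditional mean,
\begin{equation}
\label{eq:assumption}
\E[X_t \mid X_1,\dots,X_{t-1}]=\mu~.
\end{equation}
A candidate value $m$ for $\mu$ can be refuted by making money betting on $X_t-m$. When we bet that $m$ is too small, the best constant bet in hindsight on a sample $x=(x_1,\dots,x_n)$ has log wealth
\begin{equation}
\label{eq:L}
L(m;x):=\max_{\beta\in[0,1/m]}\ \sum_{i=1}^n\ln\big(1+\beta(x_i-m)\big)~.
\end{equation}
\citet{OrabonaJ24} proved that one may discard $m$ as soon as $L(m;x)$ exceeds $\ln\frac1\delta$ plus the regret of a universal portfolio. This gives a \emph{confidence sequence}: with probability at least $1-\delta$, the true mean is never discarded.

Could a different method do much better? \citet{OrabonaJ24} give three reasons to think not. Portfolios have nearly minimax regret, they achieve the law of the iterated logarithm, and by a theorem of \citet{Ville39} they are the only strategies for betting on a coin whose wealth does not depend on the order of the outcomes. However, these facts do not settle the question. Regret is measured only against constant bets, the law of the iterated logarithm concerns typical long samples, and Ville's theorem is about strategies rather than tests. None of them says what could have been concluded from the data that one actually has.

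In this paper, we ask for exactly this. We fix an arbitrary sample, and we let the competitor be any procedure that is valid under \eqref{eq:assumption}, even one built knowing the values in the sample. The only thing hidden from the competitor is their order. Something must be hidden, because a gambler who knows the entire sequence wins every round. Hiding the order turns out to be enough, and what remains is governed by portfolio wealth. Our results are the following:
\begin{itemize}
\item On every sample, the evidence against $m$ of \emph{any} valid procedure, averaged over the orderings, is at most $n+1$ times the wealth of Cover's portfolio. In dimension $d$ the factor is $\binom{n+d}{d}$, which is the classical regret bound against constant bets. With respect to order-invariant competitors, Cover's portfolio is exactly minimax at all horizons at once (Theorem~\ref{thm:all}).
\item If the procedure is monotone in the data, this evidence is at most $e^{L}$ times a factor $O((1+L)\ln^2 n)$, where the logarithm becomes a constant if the empirical variance is bounded away from zero (Theorem~\ref{thm:monotone}). So, one portfolio confidence sequence is first-order optimal on all samples when $\ln\frac1\delta\gg\ln\ln n$ (Corollary~\ref{cor:width}).
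\item If the procedure is monotone and order-invariant, we determine the best possible answer exactly, for every sample and every $\delta$. It is the bound of \citet{Gaffke05} (Theorem~\ref{thm:exact}).
\item Every order-invariant e-process is asymptotically dominated, with leading constant 1, by a single $F$-weighted portfolio over a nonparametric class of alternatives (Theorem~\ref{thm:ville}).
\item We characterize the variance-dependent widths of order-invariant bounds. They must contain an iterated logarithm of the variance, even when the sample size is fixed in advance (Theorem~\ref{thm:lil}).
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} fixes the definitions. We state the results in Sections~\ref{sec:main} and~\ref{sec:inv}, prove them in Section~\ref{sec:proofs}, and discuss what remains open in Section~\ref{sec:disc}.

\section{History and Related Work}
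\label{sec:rel}

\paragraph{Portfolios and decks of cards}
The universal portfolio is due to \citet{Cover91}. With $d+1$ stocks and the uniform prior, \citet{CoverO96} showed that it is within a factor $\binom{n+d}{d}$ of every constant rebalanced portfolio. The minimax strategy for that comparison is a different one, and it depends on the horizon \citep{OrdentlichC98}. Our competitor is closer to a gambler who bets on a shuffled deck of known composition \citep[Chapter 6]{CoverT06}. When exactly one stock pays in each round, Theorem~\ref{thm:all} reduces to the counting of types behind enumerative coding \citep{Cover73}. For general outcomes the number of types is infinite, and we replace counting with an infinitesimal form of the shrinking argument of \citet{BlumK99}. Comparing algorithms on each input up to a permutation is an idea that we borrow from computational geometry \citep{AfshaniBC17}.

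\paragraph{Optimality of betting}
The use of regret to prove concentration inequalities was developed by \citet{RakhlinS17}, \citet{JunO19}, and \citet{OrabonaJ24}; see \citet{Waudby-SmithR24} for other betting schemes and \citet{RyuW24} for vectors. \citet{Clerico25} proved that every e-process for \eqref{eq:assumption} is dominated by the wealth of some strategy, a result that does not single out portfolios. Quantitative lower bounds on widths, growth rates, and rejection times are in \citet{ShekharR23}, \citet{Waudby-SmithSJ25}, and \citet{Orabona26}. They are stated under an i.i.d.\ source, in expectation, in probability, or in the limit. Theorems~\ref{thm:all}--\ref{thm:exact} involve no source distribution.

\paragraph{Gaffke's bound}
\citet{Gaffke05} proposed a test for the mean of independent nonnegative variables, and \citet{VlassisT26} proved its validity. \citet{MingRSWW26} showed that it is asymptotically efficient and that it dominates a test based on symmetric polynomials. They also showed that it is inadmissible under independence, by studying the probabilities that product laws give to the sets we call $\Up(x)$. Their pointwise lower bound on valid $p$-values matches Gaffke's statistic when no observation is below $m$. \citet{BissiasL26} proved that Gaffke's bound is optimal among the bounds that rank the samples in the same way. Theorem~\ref{thm:exact} computes the largest \emph{martingale} probability of $\Up(x)$ for every $x$, and it compares bounds with different rankings. Its extremal process is the gladiator game of \citet{KaminskyLN84}. We are not aware of an earlier link between this game and confidence bounds.

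\paragraph{Order invariance and efficiency}
Gaffke's interval is order-invariant and attains the width of the central limit theorem, but it is not valid under \eqref{eq:assumption}. The interval of \citet{MartinezR26} is valid under \eqref{eq:assumption} and attains the same width, but it depends on the order. Portfolio intervals are valid and order-invariant, but wider. Theorem~\ref{thm:lil} shows that no interval has all three properties.

\section{Setting and Definitions}
\label{sec:def}

\paragraph{Bets and portfolios}
Observations belong to a compact convex set $\X\subset\R^d$, and $m$ is a point in its interior. We denote by $\Null_m$ the set of laws of $\X$-valued sequences that satisfy \eqref{eq:assumption} with $\mu=m$. The allowed bets form the compact convex set
\[
\B_m:=\{\beta\in\R^d:\ 1+\langle\beta,z-m\rangle\ge0\ \text{ for all } z\in\X\},
\]
which has $0$ in its interior. For a finite sequence $x$, a bet $\beta$, and a prior $F$ on $\B_m$, define
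\[
W(\beta;x):=\prod_{i}\big(1+\langle\beta,x_i-m\rangle\big),\qquad
\Wealth^F(x):=\int W(\beta;x)\,dF(\beta)~.
\]
The second quantity is the wealth of the \emph{$F$-weighted portfolio}. We write $\Wealth^U$ when $F$ is uniform on $\B_m$. If $\X$ is a simplex, this is Cover's portfolio with $d+1$ stocks. Theorems~\ref{thm:all} and~\ref{thm:ville} hold for any $\X$. Everywhere else, $\X=[0,1]$, so that $\B_m=[-\frac1{1-m},\frac1m]$, and $\hmu$ is the average of the sample.

\paragraph{Evidence}
An \emph{e-variable} for $m$ is a Borel function $\phi:\X^n\to[0,\infty)$ with $\E_P[\phi(X_1,\dots,X_n)]\le1$ for all $P\in\Null_m$. The final wealth of a betting strategy is an example. So is $\delta^{-1}\one_A$ when $P(A)\le\delta$ for all $P\in\Null_m$. Hence, a bound on e-variables applies to every concentration inequality, test, and confidence sequence. It also applies to randomized ones, after averaging over the seed.
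An \emph{e-process} is a sequence of Borel functions $\phi_t:\X^t\to[0,\infty)$ such that $\E_P[\phi_\tau(X_1,\dots,X_\tau)]\le1$ for all $P\in\Null_m$ and all bounded stopping times $\tau\geq 1$.

For $\delta\in(0,1)$, a \emph{level-$\delta$ lower bound} is a Borel function $\ell:[0,1]^n\to[0,1]$ with $P\{\ell>\mu\}\le\delta$ for all $\mu\in(0,1)$ and $P\in\Null_\mu$. The left endpoint at time $n$ of a confidence sequence is such a bound. Right endpoints are handled by the symmetry $x\mapsto1-x$.

\paragraph{Orderings}
For a permutation $\pi$, let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$, and define
\[
\bar\phi(x):=\frac1{n!}\sum_\pi\phi(x_\pi)~.
\]
A function is \emph{order-invariant} if $\phi(x_\pi)=\phi(x)$ for all $x$ and $\pi$, and \emph{monotone} if it is nondecreasing in each coordinate. Note that $\bar\phi$ need not be an e-variable, because $\Null_m$ is not closed under permutations.

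\section{Converse Concentration Inequalities from a Portfolio Algorithm}
\label{sec:main}

We start with a converse that assumes nothing about the competitor beyond its validity.

\begin{theorem}
\label{thm:all}
For every e-variable $\phi$ for $m$ and every $x\in\X^n$, we have
\[
\bar\phi(x)\le\binom{n+d}{d}\Wealth^U(x)~.
\]
If $\X$ is a simplex, the constant is optimal in the following sense. If $\psi$ is any e-variable such that $\phi\le C\psi$ for all order-invariant e-variables $\phi$, then $C\ge\binom{n+d}{d}$.
\end{theorem}

For instance, consider an order-invariant concentration inequality for $[0,1]$-valued data, stating that an event $A$ has probability at most $\delta$ under \eqref{eq:assumption}. Then, Cover's portfolio has wealth at least $\frac1{(n+1)\delta}$ at \emph{every} point of $A$. So, up to a factor $n+1$ in $\delta$, all such inequalities follow from this one algorithm.

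\paragraph{Derivation of the converse}
To bound $\bar\phi(x)$, we look for a law in $\Null_m$ that has a good chance of producing a shuffle of $x$. Think of the observations as cards. Dealing them uniformly at random is not allowed, because the remaining cards rarely average to $m$. Instead, we deal each card with probability proportional to the wealth of Cover's portfolio \emph{on the other remaining cards}. We keep some probability for one extra outcome, which restores the mean and ends the deal. The probabilities telescope, so all orderings of $x$ are equally likely, and their total probability is the inverse of the bound in Theorem~\ref{thm:all}. The details are in Section~\ref{sec:proof_all}.

\begin{remark}[Exchangeable markets]
Take nonzero market gain vectors in $[0,\infty)^{d+1}$. Rescaling a vector multiplies the wealth of all strategies by the same number, so we may place the vectors in the simplex and take $m$ to be its center. Up to a common factor, the bets in $\B_m$ then correspond affinely to portfolios. Thus, an investor who knows all the gain vectors in advance, but not their order, earns on average at most $\binom{n+d}{d}$ times the wealth of Cover's portfolio. It follows that in any exchangeable market the expected ratio between the wealth of any strategy and that of Cover's portfolio is at most $\binom{n+d}{d}$.
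\end{remark}

\subsection{Monotone Procedures}

The competitors that make Theorem~\ref{thm:all} tight bet on the exact number of heads, and lose everything if they see one more. A lower confidence bound that never decreases when an observation increases cannot behave in this way. This mild requirement removes the polynomial factor.

For $x\in[0,1]^n$, define
\[
\kappa:=\frac{\max_i\,(x_i-m)^2}{\frac1n\sum_{i=1}^n(x_i-m)^2},
\]
with $\kappa=1$ if all the $x_i$ equal $m$. We always have $1\le\kappa\le n$, and $\kappa$ is at most the inverse of the empirical variance.

\begin{theorem}
\label{thm:monotone}
Let $m\in(0,1)$ and let $\phi$ be a monotone e-variable for $m$. For every $x\in[0,1]^n$ with $\hmu\ge m$, writing $L=L(m;x)$, we have
\[
\bar\phi(x)\le 2^{17}\,(4+\log_2\kappa)^2\,(1+L)\,e^{L}~.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof_monotone}. It hides the sample in a slightly larger and slightly better deck, of which only $n$ cards are dealt. We have not tried to optimize the constant.

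A nonnegative constant bet is a monotone e-variable, and the best one for $x$ earns $e^L$. Therefore, on each sample,
\[
L\ \le\ \ln\ \sup_{\phi\text{ monotone}}\bar\phi(x)\ \le\ L+\ln(1+L)+2\ln(4+\log_2\kappa)+O(1)~.
\]
In words, the statistic \eqref{eq:L} measures all the evidence that a monotone method can extract from the sample.

\paragraph{A single confidence sequence for all samples}
To compare widths, we need a portfolio whose regret is as small as the error term above. Let $F$ be the law of $\lambda/m$, where $\lambda$ has density $1/(\lambda\ln^2(e/\lambda))$ on $(0,1]$. The resulting wealth is nonincreasing in $m$. So, by Ville's inequality,
\[
\ell^F(x):=\sup\{m\in(0,1):\ \Wealth^F(x)\ge1/\delta\}\qquad(\sup\emptyset:=0)
\]
satisfies $P\{\exists t:\ \ell^F(X_1,\dots,X_t)>\mu\}\le\delta$ for all $P\in\Null_\mu$. Priors of this kind go back to \citet{Robbins70}. The next bound uses the localization argument of \citet{Orabona18} and \citet{OrabonaJ24}, and we claim no novelty for it.

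\begin{proposition}
\label{prop:regret}
For every $x\in[0,1]^n$ and $m\in(0,1)$, writing $L=L(m;x)$, we have
\[
\Wealth^F(x)\ge\frac{e^{L-1}}{(1+L)\,(2+\ln(n+1))^2}~.
\]
\end{proposition}
\begin{proof}
Let $\lambda^*$ maximize the concave function $G(\lambda)=\sum_i\ln(1-\lambda+\lambda x_i/m)$ on $[0,1]$, and set $\lambda_0=\max(\lambda^*,\frac1{n+1})$. Moving from $\lambda^*$ to $\lambda_0$ multiplies each factor by at least $1-\frac1{n+1}$, so $G(\lambda_0)\ge L-1$. Since $G(0)=0$, for $v\in[0,1]$ we get $G(\lambda_0e^{-v})\ge e^{-v}(L-1)\ge L-1-Lv$. In the variable $v$, the prior has density at least $(2+\ln(n+1))^{-2}$. Finally, $\int_0^1e^{-Lv}dv\ge\frac1{1+L}$.
\end{proof}

\begin{corollary}
\label{cor:width}
Let $\gamma\in(0,1)$, and define $\rho_+,\rho_->0$ by
\[
\frac{e^{\rho_+}}{1+\rho_+}=\frac{e\,(2+\ln(n+1))^2}{\delta},\qquad
(1+\rho_-)\,e^{\rho_-}=\frac{\gamma}{2^{17}(4+\log_2n)^2\,\delta},
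\]
assuming that the last fraction exceeds 1. For every monotone level-$\delta$ lower bound $\ell$ and every $x\in[0,1]^n$, at least a fraction $1-\gamma$ of the permutations $\pi$ satisfy
\[
\hmu-\ell^F(x)\le\frac{\rho_+}{\rho_-}\,\big(\hmu-\ell(x_\pi)\big)~.
\]
\end{corollary}
\begin{proof}
If $x=0$, both sides vanish, because $\ell(0)\le\ell(\mu,\dots,\mu)\le\mu$ for all $\mu\in(0,1)$. Otherwise, $m\mapsto L(m;x)$ is continuous on $(0,\hmu]$, vanishes at $\hmu$, and tends to infinity at $0$. It is convex, because each $1-\lambda+\lambda x_i/m$ is log-convex in $m$. Choose $m_-\in(0,\hmu)$ with $L(m_-;x)=\rho_-$. Theorem~\ref{thm:monotone}, applied to $\delta^{-1}\one\{\ell>m_-\}$, shows that $\ell(x_\pi)\le m_-$ for at least a fraction $1-\gamma$ of the permutations. It remains to show that $\ell^F(x)\ge m_+:=\hmu-\frac{\rho_+}{\rho_-}(\hmu-m_-)$. This is trivial if $m_+\le0$. If $m_+>0$, convexity gives $L(m_+;x)\ge\rho_+$, and Proposition~\ref{prop:regret} applies.
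\end{proof}

Both $\rho_+$ and $\rho_-$ are $\ln\frac1\delta+O(\ln\ln\frac1\delta+\ln\ln n+\ln\frac1\gamma)$. So, for fixed $\gamma$, the ratio tends to 1 whenever $\ln\frac1\delta\gg\ln\ln n$, for example with $\delta=1/n$. The ratio does not depend on the data, so samples with tiny variance, outliers, or a mean close to the boundary are all covered. Also, $\ell^F$ is valid at all times, while its competitor is only required to be valid at time $n$.

\subsection{The Exact Limit for Order-Invariant Procedures}

Many classical bounds are both monotone and order-invariant. Examples are those of Hoeffding, those based on the Bernoulli KL divergence, and those that compare \eqref{eq:L} with a deterministic threshold. For this class, we can remove all slack.

Let $E_0,\dots,E_n$ be independent standard exponential random variables. The statistic and the lower bound of \citet{Gaffke05} are
\[
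K(m;x):=\Pr\Big\{\sum_{i=1}^n(x_i-m)E_i\le mE_0\Big\},\qquad
\ell^G(x):=\sup\{m\in(0,1):\ K(m;x)\le\delta\}~.
\]
Let $\Up(x)$ be the set of $z\in[0,1]^n$ such that $z\ge x_\pi$ coordinatewise for some $\pi$.

\begin{theorem}
\label{thm:exact}
For every $m\in(0,1)$ and $x\in[0,1]^n$, we have
\begin{equation}
\label{eq:exact}
\max_{P\in\Null_m}\ P\{(X_1,\dots,X_n)\in\Up(x)\}=K(m;x)~.
\end{equation}
Consequently, the following hold.
\begin{enumerate}
\item[(a)] The maximum of $\phi(x)$ over monotone order-invariant e-variables for $m$ is $1/K(m;x)$.
\item[(b)] The maximum of $\ell(x)$ over monotone order-invariant level-$\delta$ lower bounds is $\ell^G(x)$.
\item[(c)] If $\delta<1/e$ and such a lower bound has $\ell(x)>m$, then $L(m;x)\ge\ln\frac1\delta-\ln\ln\frac1\delta-1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof_exact}, and it does not use the theorem of \citet{VlassisT26}. By part (b), Gaffke's bound is at least as tight, on every sample, as every monotone order-invariant martingale bound. Moreover, it is the smallest function with this property. The bound that attains the maximum depends on $x$, which explains why $\ell^G$ itself need not be valid under \eqref{eq:assumption}. Part (c) is a converse to the concentration of \citet{OrabonaJ24} that does not involve $n$.

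\begin{remark}[One sample]
For $n=1$, we have $\ell^G(x)=\delta x$. So, an interval with monotone endpoints has width at least $1-\delta$ whatever the observation is. The confidence sequence of \citet{OrabonaJ24} has width $1-\delta/2$ after one observation.
\end{remark}

\section{Order Invariance, Portfolios, and the Iterated Logarithm}
\label{sec:inv}

So far, the competitor could be chosen for one sample. Here, we study what a single order-invariant procedure can achieve on many distributions at once.

\paragraph{Ville's theorem for e-processes}
Ville's characterization does not extend literally to e-processes. Indeed, the competitors in the proof of Theorem~\ref{thm:all} beat every portfolio on some samples. Asymptotically, however, such advantages disappear.

For a law $P$ on $\X$ with mean $m$ and for $\beta\in\B_m$, define the law $P_\beta$ by
\[
dP_\beta(z)=(1+\langle\beta,z-m\rangle)\,dP(z)~.
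\]
The log-optimal bet under $P_\beta$ is $\beta$, and every law with a log-optimal bet in the interior of $\B_m$ has this form. We can think of $P$ as a nuisance parameter that describes the shape of the distribution.

\begin{theorem}
\label{thm:ville}
Fix a prior $\nu$ on $\B_m$ and a law $R$ on $\X$ with mean $m$ and nonsingular covariance. For every e-process $(\phi_t)$ whose terms are order-invariant, there exists a prior $F\ll\nu$ with the following property. For every law $P$ with mean $m$ and $R\ll P$, and for $\nu$-almost every $\beta$, if $X_1,X_2,\dots$ are i.i.d.\ from $P_\beta$, then almost surely
\[
\limsup_{t\to\infty}\frac{\phi_t(X_1,\dots,X_t)}{\Wealth^\nu(X_1,\dots,X_t)}
\le\frac{dF}{d\nu}(\beta)
=\lim_{t\to\infty}\frac{\Wealth^F(X_1,\dots,X_t)}{\Wealth^\nu(X_1,\dots,X_t)}~.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof_ville}. Where the density is positive, we get $\phi_t\le(1+o(1))\Wealth^F$. Where it vanishes, $\phi_t$ is negligible compared with $\Wealth^\nu$. The important point is that $F$ does not depend on $P$. For example, a single $F$ works for all $P$ with a positive Lebesgue density. So, an order-invariant e-process cannot learn the shape of the distribution and adapt its prior to it.

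\begin{remark}[Is order invariance needed?]
Let $m=1/2$, let $\nu$ be uniform, and let $P=R$ be the fair coin. Skip the first round. Then, use the uniform prior on the negative bets if $X_1=1$, and on the positive bets otherwise. For almost every $\beta$, the limsup above is at least 2 with positive probability, and no probability density can match this.
\end{remark}

\paragraph{An iterated logarithm at a fixed sample size}
Let $g:(0,\frac14]\to(0,\infty)$ be continuous. We say that the lower bounds $\ell_n:[0,1]^n\to[0,1]$, $n\ge1$, have \emph{profile} $g$ if, for i.i.d.\ samples from any law on $[0,1]$ with variance $v>0$ and for any $\epsilon>0$,
\[
\Pr\{\sqrt n\,(\hmu-\ell_n)\le g(v)+\epsilon\}\to1~.
\]
The central limit theorem corresponds to $g(v)=z_{1-\delta}\sqrt v$, where $z_{1-\delta}$ is the Gaussian quantile.

\begin{theorem}
\label{thm:lil}
Let $(B_v)$ be a standard Brownian motion. There exist order-invariant level-$\delta$ lower bounds with profile $g$ if and only if
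\begin{equation}
\label{eq:boundary}
\Pr\{\exists v\in(0,\tfrac14]:\ B_v>g(v)\}\le\delta~.
\end{equation}
In particular, every attainable profile satisfies $\limsup_{v\to0}\frac{g(v)}{\sqrt{2v\ln\ln(1/v)}}\ge1$, and $g(v)=C\sqrt v$ is not attainable for any constant $C$.
\end{theorem}

Each $\ell_n$ is only asked to be valid at its own sample size, and monotonicity is not assumed. A time-uniform condition appears anyway, because a martingale can stop and fill the rest of the sample with copies of its mean. Once the order is forgotten, the result looks like an i.i.d.\ sample with smaller variance. The proof is in Section~\ref{sec:proof_lil}.

\section{Proofs of the Results}
\label{sec:proofs}

Some of the processes below use auxiliary randomness. By the tower property, a process with conditional mean $m$ in a larger filtration still has its law in $\Null_m$.

\subsection{Proof of Theorem~\ref{thm:all}}
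\label{sec:proof_all}

For a sequence $y$ of length $N\ge0$, define
\[
\Phi(y):=\binom{N+d}{d}\Wealth^U(y)~.
\]
This quantity is order-invariant, it equals 1 for the empty sequence, and it is positive because $W(\beta;y)>0$ in the interior of $\B_m$. We write $y_{-i}$ for $y$ without its $i$-th entry, and $y_S$ for the entries with indices in $S$.

\begin{lemma}
\label{lemma:loo}
For all $N\ge1$, $y\in\X^N$, and $\beta'\in\B_m$, we have
\[
\frac1N\sum_{i=1}^N\big(1+\langle\beta',y_i-m\rangle\big)\,\Phi(y_{-i})\le\Phi(y)~.
\]
\end{lemma}
\begin{proof}
Let $w_i(\beta)=1+\langle\beta,y_i-m\rangle$. For $\epsilon\in[0,1)$, the set $(1-\epsilon)\B_m+\epsilon\beta'$ is contained in $\B_m$. Restricting the integral to this set and changing variables, we get
\[
\Wealth^U(y)\ge(1-\epsilon)^d\int\prod_{i=1}^N\big((1-\epsilon)w_i(\beta)+\epsilon w_i(\beta')\big)\,dU(\beta)~.
\]
The right-hand side is a polynomial in $\epsilon$, and equality holds at $\epsilon=0$. So, its derivative at $0$ is nonpositive, that is,
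\[
\sum_{i=1}^N w_i(\beta')\Wealth^U(y_{-i})\le(N+d)\Wealth^U(y)~.
\]
To conclude, use $\frac{N+d}{N}\binom{N-1+d}{d}=\binom{N+d}{d}$.
\end{proof}

\begin{lemma}
\label{lemma:deal}
Let $y\in\X^N$ and $n\le N$. Let $Z$ be the sequence of $n$ entries drawn from $y$ uniformly without replacement, and let $Z'$ be the $N-n$ entries that are left. For every e-variable $\phi$ for $m$, we have
\[
\E[\phi(Z)\,\Phi(Z')]\le\Phi(y)~.
\]
\end{lemma}
\begin{proof}
We construct a law in $\Null_m$. Start from $S=\{1,\dots,N\}$. In each round, set
\[
p_i=\frac{\Phi(y_{S\setminus\{i\}})}{|S|\,\Phi(y_S)}\quad(i\in S),\qquad
q=1-\sum_{i\in S}p_i,\qquad v=\sum_{i\in S}p_i(y_i-m)~.
\]
Lemma~\ref{lemma:loo} says that $\langle\beta,v\rangle\le q$ for all $\beta\in\B_m$. Since $0$ is in the interior of $\B_m$, we have $q\ge0$, and $q=0$ forces $v=0$. If $q>0$, the point $z=m-v/q$ satisfies $1+\langle\beta,z-m\rangle\ge0$ for all $\beta\in\B_m$, so $z\in\X$ by the separation theorem.

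With probability $p_i$, output $y_i$ and delete $i$ from $S$. With probability $q$, output $z$ and end the deal. After the deal ends, or after $n$ rounds, output $m$ forever. Every output has conditional mean $m$. The probability of dealing the distinct indices $i_1,\dots,i_n$ in this order telescopes to
\[
\frac{1}{N(N-1)\cdots(N-n+1)}\cdot\frac{\Phi(y_{\{1,\dots,N\}\setminus\{i_1,\dots,i_n\}})}{\Phi(y)}~.
\]
Since $\phi\ge0$, its expectation under this law is at least $\E[\phi(Z)\Phi(Z')]/\Phi(y)$. It is also at most 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The inequality is Lemma~\ref{lemma:deal} with $y=x$ and $N=n$.

Now, let $\X$ be a simplex, and let $m_0,\dots,m_d>0$ be the barycentric coordinates of $m$. Let $P^*\in\Null_m$ be the i.i.d.\ law that outputs the $j$-th vertex with probability $m_j$. Under any law in $\Null_m$, the conditional probability of the $j$-th vertex is at most $m_j$. So, $P^*$ maximizes the probability of every sequence of vertices. These sequences split into $\binom{n+d}{d}$ classes $T$ according to the number of occurrences of each vertex, and each $\phi_T=\one_T/P^*(T)$ is an order-invariant e-variable. The classes are disjoint, so $\sum_T\phi_T\le C\psi$. Taking expectations under $P^*$ gives $\binom{n+d}{d}\le C$.
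\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}
\label{sec:proof_monotone}

The main step is the construction of a larger deck from which $n$ draws are likely to dominate $x$, without giving much more wealth to any constant bet. We write $u\wedge u'$ for $\min(u,u')$.

\begin{lemma}
\label{lemma:deck}
Let $x\in[0,1]^n$ have $\hmu\ge m$, and assume that some $x_i$ differs from $m$. Define $L=L(m;x)$, $\Lambda=4+\log_2\kappa$, and
\[
s_0=\frac{1}{22528\,\Lambda^2(1+L)},\qquad N=n+\lfloor s_0n\rfloor~.
\]
There exists $y\in[0,1]^N$ with the following property. For $Z$ drawn as in Lemma~\ref{lemma:deal}, there is an event $\mathcal E$ of probability at least $1/2$, determined by the set of drawn indices, on which
\[
Z\in\Up(x)\qquad\text{and}\qquad\max_{\beta\in\B_m}W(\beta;Z)\le e^{L+1}~.
\]
\end{lemma}
\begin{proof}
Sort $x$ so that $x_1\ge\dots\ge x_n$. Let $c_k=x_k-m$, $V=\sum_kc_k^2$, $M=\max_k|c_k|$, and $u_0=V/M^2=n/\kappa\ge1$. Define
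\[
\eta=\frac1{2(1+L)},\qquad\alpha=\sqrt{\frac{\eta}{22\Lambda}},\qquad s=\frac{N-n}{N}~.
\]
Note that $s\le s_0=\alpha^2/(512\Lambda)$, $s+\alpha/4\le1/2$, and $N\le2n$.

\emph{Step 1: the event.}
Let $A_j$ be the number of drawn indices in $\{1,\dots,j\}$, and let $\Delta_j=A_j-(1-s)j$. Given $A_0,\dots,A_j$, the index $j+1$ is drawn with probability $\frac{n-A_j}{N-j}=1-s-\frac{\Delta_j}{N-j}$. Hence, $\Delta_j/(N-j)$ is a martingale for $j<N$, as in \citet{Serfling74}. The variance formula for the hypergeometric distribution gives $\E[\Delta_j^2]\le sj$. So, for $0<J\le N/2$ and $b>0$, Kolmogorov's maximal inequality yields
\begin{equation}
\label{eq:kolmogorov}
\Pr\Big\{\max_{j\le J}|\Delta_j|>b\Big\}\le\Pr\Big\{\max_{j\le J}\frac{|\Delta_j|}{N-j}>\frac bN\Big\}\le\frac{4sJ}{b^2}~.
\end{equation}
Define the nondecreasing function $h(u)=\frac\alpha4\max(u,\sqrt{uu_0})^{1/2}$ and the event
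\[
\mathcal E=\{|\Delta_j|\le h(j\wedge(N-j))\ \text{ for all } 0\le j\le N\}~.
\]
We have $\Delta_0=\Delta_N=0$. We cover the range $1\le j\le N/2$ using \eqref{eq:kolmogorov} with $J=2^{-i}N$ and $b=h(J/2)$ for $i\ge1$, and we cover the other half by reversing the indices. Since $N/(2u_0)\le\kappa$, we obtain
\[
\Pr(\mathcal E^c)\le\frac{256s}{\alpha^2}\sum_{i\ge1}\min\big(1,\sqrt{2^{-i}\kappa}\big)
\le\frac{256s}{\alpha^2}\Big(\log_2\kappa+\frac{1}{1-2^{-1/2}}\Big)\le\frac{256s\Lambda}{\alpha^2}\le\frac12~.
\]

\emph{Step 2: the deck.}
Let $T_0=0$, $T_n=N$, and
\[
T_k=\min\{j:\ (1-s)j-h(j\wedge(N-j))>k-1\},\qquad 1\le k\le n-1~.
\]
The condition fails at $j=0$ and holds at $j=N$. So, these numbers are in $\{1,\dots,N\}$, and they are nondecreasing in $k$. Set $y_j=x_k$ for $T_{k-1}<j\le T_k$. Define the integers $e_k=A_{T_k}-k$, so that $e_0=e_n=0$. We claim that on $\mathcal E$
\begin{equation}
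\label{eq:excess}
0\le e_k\le\alpha\sqrt{\max(u_0,\,k\wedge(n-k))},\qquad1\le k\le n-1~.
\end{equation}
By the definitions of $T_k$ and $\mathcal E$, we have $A_{T_k}>k-1$, which is the lower bound. For the upper bound, let $j=T_k-1$ and $u=j\wedge(N-j)$. The minimality of $T_k$ gives $(1-s)j-h(u)\le k-1$. So, $A_{T_k}\le A_j+1\le k+2h(u)$. If $u\le u_0$, this proves the claim. If $u>u_0$, then $h(u)=\frac\alpha4\sqrt u\le\frac\alpha4j$, and therefore $j\le2k$. Also, $(1-s)T_k>k-1$ and $(1-s)N=n$ give $N-T_k<2(n-k+1)\le4(n-k)$, so $N-j\le4(n-k)$. Thus, $u\le4(k\wedge(n-k))$, and the claim follows again.

On $\mathcal E$, at least $k$ of the draws are at least $x_k$, for each $k$. This means that $Z\in\Up(x)$. In the rest of the proof, we work on $\mathcal E$.

\emph{Step 3: summation by parts.}
Let $u_1=\max(u_0,\alpha^{-2})$, $\chi(u)=\alpha\min(u/\sqrt{u_1},\sqrt u)$, and $e_*=\lfloor\alpha\sqrt{u_0}\rfloor$. With $k'=k\wedge(n-k)$, we have
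\[
e_k\le e_*+\chi(k')~.
\]
Indeed, \eqref{eq:excess} gives $e_k\le e_*$ if $k'\le u_0$, and $e_k\le\chi(k')$ if $k'\ge u_1$. If $u_0<k'<u_1$, then $u_1=\alpha^{-2}$, and the integer $e_k$ is smaller than 1.

For $1\le k\le n$, let $t_k$ be the increment of $u\mapsto\chi(u\wedge(n-u))$ over $[k-1,k]$. Then, $|t_k|\le\alpha/\sqrt{u_1}\le\alpha^2\le\eta/2$. Moreover, by the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^nt_k^2\le2\int_0^n\chi'(u)^2\,du\le2\alpha^2\Big(1+\frac{\ln\kappa}{4}\Big)\le\frac{\alpha^2\Lambda}{2}=\frac{\eta}{44}~.
\]
Fix $\beta\in[0,1/m)$. Write $G_x(\beta)=\ln W(\beta;x)$, $G_Z(\beta)=\ln W(\beta;Z)$, and $g_k=\ln(1+\beta c_k)$, which is nonincreasing in $k$. The number of indices drawn from $(T_{k-1},T_k]$ is $1+e_k-e_{k-1}$. Summing by parts twice, we get
\begin{equation}
\label{eq:parts}
G_Z(\beta)-G_x(\beta)=\sum_{k=1}^{n-1}e_k(g_k-g_{k+1})\le e_*(g_1-g_n)+\sum_{k=1}^nt_kg_k~.
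\end{equation}

\emph{Step 4: the wealth.}
We bound the right-hand side of \eqref{eq:parts} in terms of
\[
D(\beta):=\sum_{k=1}^n\ln\cosh\frac{g_k}2=G_x(\beta/2)-\frac12G_x(\beta)\ge0~.
\]
For $|v|\le1$, the convex conjugate of $\ln\cosh$ is $\frac{1+v}2\ln(1+v)+\frac{1-v}2\ln(1-v)\le v^2$. So, $uv\le\ln\cosh u+v^2$ for all $u\in\R$. Taking $u=g_k/2$ and $v=2t_k/\eta$, we have
\begin{equation}
\label{eq:young}
\sum_{k=1}^nt_kg_k\le\eta D(\beta)+\frac4\eta\sum_{k=1}^nt_k^2\le\eta D(\beta)+\frac1{11}~.
\end{equation}
Next, suppose that $\beta M\le1/2$. Then, $g_1-g_n\le3\beta M$ and
\[
\ln\cosh\frac{g_k}{2}=\frac12\ln\Big(1+\frac{\beta^2c_k^2}{4(1+\beta c_k)}\Big)\ge\frac12\ln\Big(1+\frac{\beta^2c_k^2}{6}\Big)\ge\frac{\beta^2c_k^2}{16}~.
\]
Hence, $D(\beta)\ge\beta^2V/16$. Using $\Lambda\ge4$, we obtain
\begin{equation}
\label{eq:ends}
e_*(g_1-g_n)\le3\alpha\beta\sqrt V\le12\alpha\sqrt{D(\beta)}\le\eta D(\beta)+\frac{36\alpha^2}{\eta}\le\eta D(\beta)+\frac9{22}~.
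\end{equation}
By \eqref{eq:parts}--\eqref{eq:ends}, if $e_*=0$ or $\beta M\le1/2$, then
\begin{equation}
\label{eq:GZ}
G_Z(\beta)\le G_x(\beta)+2\eta D(\beta)+\frac12=(1-\eta)G_x(\beta)+2\eta G_x(\beta/2)+\frac12\le(1+\eta)L+\frac12\le L+1~.
\end{equation}
This covers all $\beta\in[0,1/m)$, unless $e_*\ge1$ and $\beta_0:=\frac1{2M}<\frac1m$. In that case, $u_0\ge\alpha^{-2}$, and so
\[
D(\beta_0)\ge\frac{u_0}{64}\ge\frac{44\Lambda(1+L)}{64}>2(1+L)~.
\]
Since $G_x(\beta_0)\le2L-2D(\beta_0)$ and $2\eta\le1$, the first inequality in \eqref{eq:GZ} gives $G_Z(\beta_0)\le2L-D(\beta_0)+\frac12<0=G_Z(0)$. By concavity, $G_Z$ is negative on $[\beta_0,1/m)$.

We have shown that $W(\beta;Z)\le e^{L+1}$ on $[0,1/m)$, and by continuity also at $1/m$. For $\beta<0$, we have $W(\beta;Z)\le\exp(\beta\sum_i(Z_i-m))\le1$, because $Z\in\Up(x)$ and $\hmu\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
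If all the $x_i$ equal $m$, then $\bar\phi(x)\le1$, because the constant process is in $\Null_m$. Otherwise, take $y$ and $\mathcal E$ from Lemma~\ref{lemma:deck}. We have $W(\beta;y)=W(\beta;Z)W(\beta;Z')$, so $\Wealth^U(y)\le e^{L+1}\Wealth^U(Z')$ on $\mathcal E$. Therefore, Lemma~\ref{lemma:deal} with $d=1$ gives
\[
\E[\phi(Z)\one_{\mathcal E}]\le\frac{N+1}{N-n+1}\,e^{L+1}\le\Big(1+\frac1{s_0}\Big)e^{L+1}~.
\]
Given the set of drawn indices, their order is uniform, so the left-hand side equals $\E[\bar\phi(Z)\one_{\mathcal E}]$. The function $\bar\phi$ is monotone and order-invariant, so $\bar\phi(Z)\ge\bar\phi(x)$ on $\mathcal E$. Hence, $\bar\phi(x)\le2e(1+1/s_0)e^L$. We conclude by noting that $2e\cdot22529<2^{17}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{sec:proof_exact}

Let $c_i=x_i-m$. For $S\subseteq\{1,\dots,n\}$, define $Y_S=\sum_{i\in S}c_iE_i-mE_0$ and $K_S=\Pr\{Y_S<0\}>0$. Thus, $K_\emptyset=1$ and $K_{\{1,\dots,n\}}=K(m;x)$. The next lemma shows that the effect of deleting a card is an affine function of its value.

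\begin{lemma}
\label{lemma:affine}
For every $S$, there exists $p_S\ge0$ such that
\[
K_{S\setminus\{i\}}=K_S+p_Sc_i\quad\text{for all } i\in S,\qquad
K_S-p_Sm=\Pr\Big\{\sum_{i\in S}c_iE_i<0\Big\}~.
\]
\end{lemma}
\begin{proof}
Let $Y=Y'+cE$, where $c\ne0$ and $E$ is a standard exponential independent of $Y'$. Conditioning on $Y'$, we have
\[
\frac{\Pr\{Y'<t\}-\Pr\{Y<t\}}{c}=
\begin{cases}
\frac1c\,\E\big[e^{-(t-Y')/c}\,\one\{Y'<t\}\big],&c>0,\\[2pt]
\frac1{|c|}\,\E\big[e^{-(Y'-t)/|c|}\,\one\{Y'\ge t\}\big],&c<0~.
\end{cases}
\]
The right-hand side is a density of $Y$, and the left-hand side is left-continuous in $t$. Two left-continuous densities of the same law agree everywhere. Let $p_S$ be the value at $0$ of the left-continuous density of $Y_S$. Taking $cE=c_iE_i$ gives the first identity, which is trivial if $c_i=0$. Taking $cE=-mE_0$ gives the second one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
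Match the outputs to the cards greedily. Start from $S_0=\{1,\dots,n\}$. In round $t$, obtain $S_t$ by deleting from $S_{t-1}$ an index $i$ with the largest $x_i$ subject to $x_i\le X_t$. If there is no such index, declare a failure. The greedy rule completes $n$ rounds if and only if $(X_1,\dots,X_n)\in\Up(x)$. To see the ``if'' part, suppose that a complete matching assigns $X_1$ to $x_i$, while the greedy rule picks $x_j\ge x_i$. The output assigned to $x_j$ also dominates $x_i$, so we can swap the two cards and proceed by induction.

Let $M_t=K_{S_t}$ before a failure, and $M_t=0$ from the failure onward. Then, $M_0=K(m;x)$, and $M_n$ is the indicator of $\Up(x)$. If there is no failure before round $t$, Lemma~\ref{lemma:affine} gives
\begin{equation}
\label{eq:super}
M_t\le M_{t-1}+p_{S_{t-1}}(X_t-m)~.
\end{equation}
Indeed, if $i$ is deleted, then $c_i\le X_t-m$. If there is a failure, the right-hand side is at least $K_{S_{t-1}}-p_{S_{t-1}}m\ge0$. Hence, $M_t$ is a supermartingale under every law in $\Null_m$, which proves ``$\le$'' in \eqref{eq:exact}.

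For the other direction, use the first of the following rules that applies to the remaining cards.
\begin{itemize}
\item If some card equals $m$, or all of them are below $m$, output $m$.
\item If there are cards $x_j<m<x_i$, draw from the law on $\{x_j,x_i\}$ with mean $m$.
\item If all the cards are above $m$, pick one of them, $x_i$, and draw from the law on $\{0,x_i\}$ with mean $m$.
\end{itemize}
After a failure, or after $n$ rounds, output $m$. With these rules, \eqref{eq:super} is always an equality. When the output is a remaining card, this is the first identity of Lemma~\ref{lemma:affine}. When all the cards are below $m$, both sides are 1. When the third rule outputs $0$, both sides are $0$ by the second identity. So, $M_t$ is a martingale, and \eqref{eq:exact} is proved.

For (a), a monotone order-invariant $\phi$ satisfies $\phi\ge\phi(x)\one_{\Up(x)}$, so $\phi(x)K(m;x)\le1$. Equality holds for the e-variable $\one_{\Up(x)}/K(m;x)$.

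For (b), if $\ell(x)>m$, then $\ell>m$ on $\Up(x)$, and so $K(m;x)\le\delta$. This proves that $\ell(x)\le\ell^G(x)$. Conversely, $K(m;x)$ is nondecreasing in $m$, so $K(\mu;x)\le\delta$ for all $\mu<\ell^G(x)$. Hence, $\ell^G(x)\one_{\Up(x)}$ is a level-$\delta$ lower bound, and it is monotone and order-invariant.

For (c), we compare a log-concave tail with its Chernoff bound; see \citet{BrazitikosC24} for estimates of this type. Let $Y=Y_{\{1,\dots,n\}}$ and $K=K(m;x)\le\delta$. Since $Y$ is a sum of independent log-concave variables, its distribution function $H$ is log-concave. Also, $H$ is positive everywhere and $H(0)=K<1$. So, there is $\theta>0$ such that $H(t)\le\min(1,Ke^{\theta t})$ for all $t$. For $u\in(0,1)$ and $\beta=u\theta$, we get
\[
\E[e^{-\beta Y}]=\int_{\R}\beta e^{-\beta t}H(t)\,dt\le\frac{K^u}{1-u}\le\frac{\delta^u}{1-u}~.
\]
This expectation is finite, so $\beta<1/m$. Therefore, it equals $\frac{1}{(1-\beta m)W(\beta;x)}$, which is at least $e^{-L(m;x)}$. Choosing $u=1-1/\ln\frac1\delta$ completes the proof.
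\end{proof}

\subsection{Proof of Theorem~\ref{thm:ville}}
\label{sec:proof_ville}

We need a version of Fatou's lemma for stopping times, in the spirit of \citet{Sudderth71}.

\begin{lemma}
\label{lemma:fatou}
Let $Z_t\ge0$ be adapted to $(\mathcal F_t)$, with $\E[Z_\tau]\le1$ for all bounded stopping times $\tau$. Then, $\E[\limsup_tZ_t]\le1$.
\end{lemma}
\begin{proof}
Let $Y=\min(\limsup_tZ_t,C)$, and let $\tau$ be the first $t$ with $Z_t\ge\E[Y\mid\mathcal F_t]-\epsilon$. Since $\E[Y\mid\mathcal F_t]\to Y$, the time $\tau$ is almost surely finite. So, $\E[Y]-\epsilon\le\E[Z_\tau]\le\liminf_T\E[Z_{\tau\wedge T}]\le1$. Let $\epsilon\to0$ and $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ville}]
Let $Z_t=\phi_t(X_1,\dots,X_t)/\Wealth^\nu(X_1,\dots,X_t)$, with $Z_t=0$ if the denominator vanishes. The random variable $\limsup_tZ_t$ does not change if we permute finitely many observations. By the Hewitt--Savage zero--one law, under $P_\beta^\infty$ it is almost surely a constant $f_P(\beta)\in[0,\infty]$, and $f_P$ is a Borel function. We will show that, for any laws $P^1,\dots,P^r$ with mean $m$ and $R\ll P^j$,
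\begin{equation}
\label{eq:glue}
\int\max_{j\le r}f_{P^j}(\beta)\,d\nu(\beta)\le1~.
\end{equation}

Let $j^*(\beta)$ be the first index that attains the maximum. Consider the model in which $\beta\sim\nu$ and the data are i.i.d.\ from $R_\beta$. The mean of $R_\beta$ is $m+\mathrm{Cov}(R)\beta$, so $\beta$ is almost surely a function of the infinite data sequence. By martingale convergence, there exist Borel rules $J_k=J_k(X_1,\dots,X_k)$ with $\Pr\{J_k\ne j^*(\beta)\}\to0$.

Let $\tilde P\in\Null_m$ draw $k$ observations from $R$, and all later ones from $P^{J_k}$. Let $Q$ draw $\beta\sim\nu$, then $k$ observations from $R_\beta$, and all later ones from $P^{J_k}_\beta$. The law of the first $t$ observations under $Q$ has density $\Wealth^\nu$ with respect to $\tilde P$. So, $\E_Q[Z_\tau]\le\E_{\tilde P}[\phi_\tau]\le1$ for all bounded stopping times, and Lemma~\ref{lemma:fatou} gives $\E_Q[\limsup_tZ_t]\le1$.

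Given $\beta$, the law of the data under $Q$ agrees on the event $\{J_k=j\}$ with $R_\beta^k\otimes(P^j_\beta)^\infty$. This law is absolutely continuous with respect to $(P^j_\beta)^\infty$, because $R_\beta\ll P^j_\beta$. Hence, $\limsup_tZ_t=f_{P^{J_k}}(\beta)$ almost surely under $Q$. The pair $(\beta,J_k)$ has the same law under $Q$ as in the model that defines $J_k$. So, in that model,
\[
\E\Big[\one\{J_k=j^*(\beta)\}\max_{j\le r}f_{P^j}(\beta)\Big]\le1~.
\]
Letting $k\to\infty$ and using Fatou's lemma, we get \eqref{eq:glue}.

Let $f$ be the $\nu$-essential supremum of $f_P$ over all laws $P$ with mean $m$ and $R\ll P$. It is the supremum of a countable subfamily, so \eqref{eq:glue} and monotone convergence give $\int f\,d\nu\le1$. Add a constant to $f$ so that the integral is 1, and let $dF=f\,d\nu$. This proves the inequality in the theorem.

For the equality, note that $R\ll P$ implies that $P$ has nonsingular covariance. So, when $\beta\sim\nu$ and the data are i.i.d.\ from $P_\beta$, the bet $\beta$ is again a function of the data. By Bayes' rule and martingale convergence, $\Wealth^F/\Wealth^\nu=\E[f(\beta)\mid X_1,\dots,X_t]\to f(\beta)$ almost surely.
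\end{proof}

\subsection{Proof of Theorem~\ref{thm:lil}}
\label{sec:proof_lil}

\begin{proof}
\emph{Necessity.}
Fix $0<v_1<\dots<v_r\le\frac14$. Let $N_j$ be the number of points in $[0,4v_j]$ among $n$ independent uniform points in $[0,1]$, so that $N_1\le\dots\le N_r$. Let $\xi_1,\xi_2,\dots\in\{0,1\}$ be fair coin flips independent of these counts, and define
\[
x^{(j)}=(\xi_1,\dots,\xi_{N_j},\tfrac12,\dots,\tfrac12)\in[0,1]^n~.
\]
Up to its order, $x^{(j)}$ is distributed as an i.i.d.\ sample from the law with masses $2v_j$, $1-4v_j$, and $2v_j$ at $0$, $\frac12$, and $1$. This law has variance $v_j$. So, by order invariance, with probability tending to 1 we have
\[
\sqrt n\,\big(\hmu(x^{(j)})-\ell_n(x^{(j)})\big)\le g(v_j)+\epsilon\qquad\text{for all } j~.
\]
Now, consider the process that outputs $x^{(j)}$ for the first $j$ with $\ell_n(x^{(j)})>\frac12$, and $x^{(r)}$ if there is no such $j$. Given the counts, it flips a fair coin until a stopping time and outputs $\frac12$ afterwards. So, its law is in $\Null_{1/2}$, and
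\[
\Pr\{\exists j:\ \ell_n(x^{(j)})>\tfrac12\}\le\delta~.
\]
By the central limit theorem, the vector $(\sqrt n(\hmu(x^{(j)})-\frac12))_{j\le r}$ converges in law to $(B_{v_j})_{j\le r}$. Hence, $\Pr\{\exists j:\ B_{v_j}>g(v_j)+\epsilon\}\le\delta$. Let $\epsilon\to0$, and let the finite set increase to a dense subset of $(0,\frac14]$. Since $B$ and $g$ are continuous, we obtain \eqref{eq:boundary}.

\emph{Sufficiency.}
Let $\hat v=\frac1n\sum_i(X_i-\hmu)^2\le\frac14$. For $\epsilon\in(0,\frac14)$, define the order-invariant function
\[
\ell_{n,\epsilon}=\max\Big(0,\ \hmu-\frac{g(\hat v)+\epsilon}{\sqrt n}\Big)\ \text{ if }\hat v\ge\epsilon,\qquad\ell_{n,\epsilon}=0\ \text{ otherwise}~.
\]
Take any $\mu$ and any law in $\Null_\mu$, and set $\zeta_i=(X_i-\mu)/\sqrt n$. We use the Skorokhod embedding for martingales \citep[Theorem A.1]{HallH80}. On a suitable probability space, it provides a Brownian motion $B$, a filtration $(\mathcal G_i)$, and adapted $\zeta_i$ and $\tau_i\ge0$ such that $\zeta_1+\dots+\zeta_i=B_{\tau_1+\dots+\tau_i}$ and
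\[
\E[\tau_i\mid\mathcal G_{i-1}]=\E[\zeta_i^2\mid\mathcal G_{i-1}],\qquad
\E[\tau_i^2\mid\mathcal G_{i-1}]\le C\,\E[\zeta_i^4\mid\mathcal G_{i-1}]\le C/n^2,
\]
where $C$ is a universal constant. Let $T=\sum_i\tau_i$, so that $\sqrt n(\hmu-\mu)=B_T$. We have $\E[(T-\sum_i\zeta_i^2)^2]\le(C+1)/n$. Also, $\sum_i\zeta_i^2-\hat v=(\hmu-\mu)^2$ has expectation at most $1/n$. So, $T-\hat v\to0$ in probability, uniformly over $\mu$ and $\Null_\mu$. By the uniform continuity of Brownian paths on $[0,1]$, the same holds for $B_T-B_{\hat v}$.

If $\ell_{n,\epsilon}>\mu$, then $\hat v\in[\epsilon,\frac14]$ and $B_T>g(\hat v)+\epsilon$. Writing $\Gamma=\max_{v\in[\epsilon,1/4]}(B_v-g(v))$, we conclude that
\[
\limsup_{n\to\infty}\ \sup_\mu\sup_{P\in\Null_\mu}P\{\ell_{n,\epsilon}>\mu\}\le\Pr\{\Gamma>\epsilon/2\}<\Pr\{\Gamma>0\}\le\delta~.
\]
The strict inequality holds because $\{0<\Gamma<\epsilon/2\}$ is a nonempty open set of paths, and so it has positive Wiener measure. Thus, for each $\epsilon$, $\ell_{n,\epsilon}$ is a level-$\delta$ lower bound for all $n\ge n(\epsilon)$. Choose $\epsilon_n\to0$ so slowly that $n\ge n(\epsilon_n)$ for all large $n$. Set $\ell_n=\ell_{n,\epsilon_n}$ for these $n$, and $\ell_n=0$ for the others. Under i.i.d.\ sampling with variance $v>0$ we have $\hat v\to v$, so these bounds have profile $g$.

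The last statement of the theorem follows from \eqref{eq:boundary} and the law of the iterated logarithm for Brownian motion at time zero.
\end{proof}

\section{Discussion}
\label{sec:disc}

Regret bounds show that portfolios find nearly as much evidence as the best constant bet. We have shown that, under \eqref{eq:assumption} and once the order of the data is hidden, little more evidence can be found by any method on any sample. Two questions remain.

\paragraph{How much is the order worth?}
By Theorems~\ref{thm:monotone} and~\ref{thm:exact}, the largest value of $\bar\phi(x)$ over monotone e-variables is at least $1/K(m;x)$, and at most $O((1+L)(1+\ln\kappa)^2)$ times this quantity. We do not know whether the last factor can be replaced by a universal constant. If so, Gaffke's bound would be optimal up to a constant factor in $\delta$ among all monotone procedures. With its present constant, Theorem~\ref{thm:monotone} is informative only for very small $\delta$, while Theorem~\ref{thm:exact} is exact at every level.

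\paragraph{What about independent data?}
The laws in our proofs adapt to the past, so our converses do not cover procedures that are valid only under independence. For Theorems~\ref{thm:exact} and~\ref{thm:lil}, the difference is real: under independence, Gaffke's bound can be strictly improved and it is Gaussian-efficient \citep{MingRSWW26}. We do not know if a version of Theorem~\ref{thm:monotone} holds in that setting.

\end{document}
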